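# THE PRICE OF CERTAINTY IN QUANTUM LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantum student must say which piece of a known partition of a finite concept class contains the target concept. We prove that if every piece has at most $k$ members, then a student who errs with probability at most $1/3$ can be replaced by one who never errs and makes $O(\log 2k)$ times as many membership queries. The factor is independent of the number of pieces and the size of the domain, and as a function of $k$ it is optimal up to a constant.

When the pieces are single concepts we find the price exactly. Three runs of any student with error at most $1/4$, one of them backwards, suffice for certainty. Conversely, for every $T\ge1$ and $0<\varepsilon\le1/4$, some concept class needs exactly $T$ queries with error $\varepsilon$ and exactly $3T$ with none. Our results count queries only, and allow arbitrary unitary transformations between them.

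Key Words: exact quantum algorithms, oracle identification, Gram matrices.

## 1. Introduction

Interference can make a wrong answer impossible. The Bernstein–Vazirani algorithm [1] never fails, and Grover's search for a unique marked item [2] can be adjusted so that it never fails either [3]. But certainty can also be expensive. Deciding whether $n$ bits are all zero takes $O(\sqrt n)$ quantum queries with bounded error, and $n$ queries with none [4]. In this paper we show that the expense is controlled by one number: how many inputs share an answer.

Our setting is that of Hunziker, Meyer, Park, Pommersheim and Rothstein [5]. A *concept* is a function $c:X\to\mathbb Z_2$ on a finite set. A *student* tries to identify a target in a known *concept class* $\mathcal C$, using a *membership oracle* that evaluates the target. Those authors studied the student's possible states through their Gram matrix. For their "Hadamard" classes one query makes the states orthogonal. For other classes they used amplitude amplification, with the help of a second oracle that recognizes the target. They also conjectured two general upper bounds for learning from membership queries alone, which have since been proved for bounded error [6,7]. We ask how many membership queries it takes, for an arbitrary class, to make the states exactly orthogonal.

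Following Atıcı and Servedio [8], we also let the student learn only part of the truth. A map $F:\mathcal C\to Y$ divides the class into *pieces* $F^{-1}(y)$, and the task is to name the piece containing the target. Every total or partial function of a bit string is a problem of this kind. Let $Q_\varepsilon(F)$ be the number of queries needed with error at most $\varepsilon$ on every target, let $Q=Q_{1/3}$, and let $Q_E(F)$ be the number needed to succeed with probability 1. Our main result is that

$$Q_E(F)=O\bigl(Q(F)\log 2k\bigr),\qquad k=\max_y|F^{-1}(y)|.\tag{1.1}$$

Thus if the oracle is specified by the answer together with $b$ further bits, certainty costs a factor $O(b+1)$. This holds however long the answer is, and even when learning those $b$ bits would take exponentially many queries. When $F$ is the identity we write $\mathcal C$ in place of $F$, and prove the sharp inequality

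$$Q_E(\mathcal C)\le 3\,Q_{1/4}(\mathcal C).\tag{1.2}$$

The closest earlier work we know is that of Ettinger, Høyer and Knill [9], who made a hidden subgroup algorithm exact by inverting its matrix of outcome probabilities. We use their idea. Applied to identification, their method costs a factor $O(\log^2|\mathcal C|)$. For partitions it requires outcome probabilities that are constant on each piece, which we do not assume. In the other direction, van Dam's algorithm for the class of all concepts [10] already shows that the constant in (1.2) must be at least 2.

We fix notation in §2. In §3 we prove (1.2) by a fixed point argument on Gram matrices, and deduce error-free forms of both conjectures of [5]. In §4 we construct classes for which (1.2) is an equality. The remaining sections concern partitions. In §5 we show that the logarithm in (1.1) is necessary, and reduce certainty to unbiased estimation. In §6 we study decision trees restricted to small sets of concepts, and in §7 we combine them with Taylor expansions at many scales to prove (1.1). We close in §8 with related work and two open problems.

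## 2. Students and their Gram matrices

We write a membership query in phase form,

$$U_c|x,\beta\rangle=(-1)^{\beta c(x)}|x,\beta\rangle,\qquad x\in X,\ \beta\in\mathbb Z_2 .$$

A $T$-query algorithm is a unitary $A_c$ that alternates $T$ queries with unitaries independent of $c$. It acts on a finite dimensional space, starts from $|0\rangle$, and is followed by a projective measurement. It is defined for every $c\in\mathbb Z_2^X$, whether or not $c\in\mathcal C$. Since $U_c^2=I$, running it backwards also takes $T$ queries. Majority voting shows that $Q_\varepsilon(F)=O(Q(F))$ for each fixed $\varepsilon>0$.

For vectors $(v_c)_{c\in\mathcal C}$, put $\mathrm{Gram}(v)_{cc'}=\langle v_c|v_{c'}\rangle$. Two families with the same Gram matrix differ by an isometry independent of $c$, so a student can pass from one to the other without a query. The Gram matrices of families of unit vectors form a compact convex set $\mathcal K$. It is closed under the entrywise product $\circ$, because $\mathrm{Gram}(v\otimes w)=\mathrm{Gram}(v)\circ\mathrm{Gram}(w)$.

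We will use the known bounded-error upper bounds. One of them involves the parameter used by Servedio and Gortler [11],

$$\gamma=\min_{\mathcal C'\subseteq\mathcal C,\ |\mathcal C'|\ge2}\ \max_{x\in X}\ \min_{\beta\in\mathbb Z_2}\frac{|\{c\in\mathcal C':c(x)=\beta\}|}{|\mathcal C'|}.$$

**THEOREM 2.1** ([6,7]). *If $|\mathcal C|\ge2$, then*

$$Q(\mathcal C)=O\left(\min\left\{\sqrt{|\mathcal C|},\ \sqrt{|X|\log|\mathcal C|},\ \frac{\log|\mathcal C|}{\sqrt{\gamma\log(1/\gamma)}}\right\}\right).$$

We also need two elementary facts. The first is the observation of [9].

**LEMMA 2.2.** *Suppose a student for $\mathcal C$ has error at most $\varepsilon<1/2$, and let $P_{ch}$ be the probability that it answers $h\in\mathcal C$ when the target is $c$. Then $P$ is invertible, and each row of $P^{-1}$ has $\ell^1$ norm at most $1/(1-2\varepsilon)$.*

*Proof.* Each row of $I-P$ has $\ell^1$ norm at most $2\varepsilon$. Sum the series $\sum_j(I-P)^j$. ∎

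**LEMMA 2.3.** *For a vector-valued polynomial of degree at most $d$ on $\{0,1\}^m$, the value at $0$ is a linear combination of the values at strings with at most $d$ zeros. The coefficients depend only on $m$ and $d$.*

*Proof.* Write the polynomial as a multilinear polynomial in the variables $1-z_i$. By Möbius inversion, each of its coefficients is an alternating sum of values at such strings. ∎

## 3. Recycled learning

Running a student forwards and then backwards lets us prepare any state depending on the target. The preparation is exact on a known subspace, and leaves a residue outside it.

**PROPOSITION 3.1.** *Let $A$ be a $T$-query student for $\mathcal C$ with error at most $\varepsilon$, and let $0<s<1$ satisfy $s\le1-2\varepsilon$. There is a continuous map $W:\mathcal K\to\mathcal K$ such that, for every $G\in\mathcal K$, one use of $A_c$ and one of $A_c^\dagger$ prepare states with Gram matrix*

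$$s^2G+(1-s^2)W(G).\tag{3.1}$$

*Proof.* Choose unit vectors $\phi_c$ with Gram matrix $G$ in a space $\mathcal H'$. Put

$$w_h=s\sum_c(P^{-1})_{hc}\,\phi_c,\qquad \hat w_h=w_h\oplus\sqrt{1-\|w_h\|^2}\ \in\ \mathcal H'\oplus\mathbb C .$$

Lemma 2.2 gives $\|w_h\|\le1$, so $\hat w_h$ is a unit vector. Let $\{\Pi_h\}$ be the student's measurement. Apply $A_c$, prepare $\hat w_h$ in a new register controlled on $\Pi_h$, and apply $A_c^\dagger$. The result is

$$\Psi_c=\sum_hA_c^\dagger\Pi_hA_c|0\rangle\otimes\hat w_h .$$

Its projection onto $|0\rangle\otimes\mathcal H'$ is $|0\rangle\otimes\sum_hP_{ch}w_h=s|0\rangle\otimes\phi_c$. Hence

$$\Psi_c=s|0\rangle\otimes\phi_c+\sqrt{1-s^2}\,a_c ,$$

where the $a_c$ are unit vectors orthogonal to $|0\rangle\otimes\mathcal H'$. This gives (3.1) with $W(G)=\mathrm{Gram}(a)$. The inner products $\langle\hat w_h|\hat w_{h'}\rangle$ are continuous functions of $G$ alone. The same is therefore true of $\mathrm{Gram}(\Psi)$, and so of $W(G)$. ∎

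We have little control over the residue $a_c$, but we can put it to use. Let $B$ be a second student for $\mathcal C$, possibly the same as $A$, with error at most $s^2$. Give it an idle qubit, so that each of its answer subspaces has dimension at least 2. The projection of $B_c|0\rangle$ onto the subspace for answer $c$ has norm at least $\sqrt{1-s^2}$. That subspace thus contains a unit vector $e_c$ with $\langle e_c|B_c|0\rangle=\sqrt{1-s^2}$. Equivalently,

$$B_c^\dagger e_c=\sqrt{1-s^2}\,|0\rangle+s\,r_c,\tag{3.2}$$

where $r_c$ is a unit vector orthogonal to $|0\rangle$. Started from the state (3.2), $B$ would never fail. The same is true if that state is tensored with anything, and in particular with $a_c$.

**PROPOSITION 3.2.** *For some $G\in\mathcal K$, the families $\Psi_c$ and $(B_c^\dagger e_c)\otimes a_c$ have the same Gram matrix.*

*Proof.* The map $G\mapsto\mathrm{Gram}(r)\circ W(G)$ takes $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point $G$. For this $G$, (3.2) shows that the second family has Gram matrix

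$$(1-s^2)W(G)+s^2\,\mathrm{Gram}(r)\circ W(G)=(1-s^2)W(G)+s^2G,$$

which is (3.1). ∎

This yields the following algorithm.

> **Recycled Learning**
>
> **1.** Apply $A_c$ to $|0\rangle$.
>
> **2.** Controlled on the unmeasured answer $h$, prepare the vector $\hat w_h$ belonging to the fixed point $G$.
>
> **3.** Apply $A_c^\dagger$, obtaining $\Psi_c$.
>
> **4.** Apply an isometry that takes $\Psi_c$ to $(B_c^\dagger e_c)\otimes a_c$ for all $c\in\mathcal C$.
>
> **5.** Apply $B_c$, obtaining $e_c\otimes a_c$, and measure the answer.

**THEOREM 3.3.** *Recycled Learning identifies every target with probability 1. For every concept class,*

$$Q_E(\mathcal C)\le3\,Q_{1/4}(\mathcal C)\qquad\text{and}\qquad Q_E(\mathcal C)\le4\,Q_{1/3}(\mathcal C)+1.$$

*Proof.* Proposition 3.2 supplies the isometry in step 4, and $e_c$ lies in the subspace for answer $c$.

For the first inequality take $B=A$ and $s=1/2$. For the second take $s=1/3$ and let $B$ run $A$ twice. If the two answers differ, $B$ queries a point where they disagree and keeps the answer that matches. It fails only if both runs fail, so its error is at most $1/9$. ∎

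**COROLLARY 3.4.** *All three bounds of Theorem 2.1 hold for $Q_E(\mathcal C)$. In particular, the bounds $O(\sqrt{|\mathcal C|})$ and $O(\log|\mathcal C|/\sqrt\gamma)$ conjectured in [5] are achieved with probability 1.*

**REMARK.** Describing query algorithms by their Gram matrices is standard; see Barnum, Saks and Szegedy [12]. The factor 3 uses nothing about the oracle except that it can be inverted, so it holds for any finite family of unitaries supplied with their inverses. In that generality the threshold $1/4$ cannot be raised. One use distinguishes the plane rotations through $\pm\alpha$ with error $(1-\sin2\alpha)/2$, which tends to $1/4$ as $\alpha$ increases to $\pi/12$. But three uses separate the two states by an angle of at most $6\alpha<\pi/2$.

## 4. The DOORS problem

We now construct a class in which a student seeking certainty must go forwards, backwards and forwards again. The concept is a chain of $T$ pointers. The first pointer can be read through any open door, and a few doors are shut. The last pointer says which ones.

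Fix $T\ge1$ and $0<\varepsilon\le1/4$. Put $m=\lceil2T/\varepsilon\rceil$ and $\Sigma=\mathbb Z_2^b$. In this section $o(1)$ denotes a quantity whose norm tends to zero as $b\to\infty$, with $m$ and $T$ fixed, uniformly over algorithms. Choose a coloring $\zeta:\Sigma\to\{0,1\}^m$ whose color classes $\Sigma_z$ satisfy

$$|\Sigma_z|=(1+o(1))2^{b-m},\qquad \max_{u\ne0}\bigl|\mathbb E_{s\in\Sigma_z}(-1)^{u\cdot s}\bigr|=o(1).\tag{4.1}$$

A random coloring does so, by Hoeffding's inequality and a union bound.

An *address* is either a door $i\in\{1,\dots,m\}$ or a pair $(j,a)$ with $1\le j<T$ and $a\in\Sigma$. A point of $X$ is an address together with some $u\in\Sigma$. For $s=(s_1,\dots,s_T)\in\Sigma^T$, set $z=\zeta(s_T)$ and

$$c_s(i,u)=z_i\,(u\cdot s_1),\qquad c_s((j,a),u)=\delta_{a,s_j}\,(u\cdot s_{j+1}).$$

Call $z$ *admissible* if it has at most $2T$ zeros. The DOORS class $\mathcal C$ consists of the $c_s$ for which $\zeta(s_T)$ is admissible. Any two admissible strings share an open door, so distinct $s$ give distinct concepts in $\mathcal C$.

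**THEOREM 4.1.** *For all sufficiently large $b$, the DOORS class has $Q_\varepsilon(\mathcal C)=T$ and $Q_E(\mathcal C)=3T$.*

*Proof.* A random door is open with probability at least $1-\varepsilon$. If it is, one Bernstein–Vazirani query reads $s_1$, and $T-1$ more read the other pointers. So $Q_\varepsilon(\mathcal C)\le T$. By Theorem 3.3, both equalities follow once we rule out an exact algorithm with $3T-1$ queries. Suppose there is one, acting on $\mathcal H$.

Fix any $z\in\{0,1\}^m$. Regard the state of the algorithm on oracle $c_s$ as a function of $s$, hence as a unit vector in

$$\mathcal H\otimes L^2(\Sigma^{T-1}\times\Sigma_z),$$

with the uniform probability measure. A query is then a self-adjoint unitary $O$, block diagonal in the query register. The blocks with $\beta=0$ are the identity. The others are multiplication by

$$1+z_i\bigl((-1)^{u\cdot s_1}-1\bigr)\qquad\text{or}\qquad 1+\delta_{a,s_j}\bigl((-1)^{u\cdot s_{j+1}}-1\bigr).\tag{4.2}$$

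Let $\Lambda_h$ be the projection that averages over $s_{h+1},\dots,s_T$. It commutes with the unitaries between queries. For $0\le h<T$ we claim that

$$(I-\Lambda_{h+1})\,O\,\Lambda_h=o(1).\tag{4.3}$$

Indeed, the door blocks and the blocks with $j\le h$ involve only $s_1,\dots,s_{h+1}$. For $j>h$, multiplication by $\delta_{a,s_j}$ has norm $2^{-b/2}$ on the range of $\Lambda_h$. This proves (4.3). Its adjoint is $\Lambda_hO(I-\Lambda_{h+1})=o(1)$. In words, a query can neither learn nor forget more than one pointer.

Let $\Theta_z$ be the state just before query number $2T$, and let $\theta(z)=\Lambda_0\Theta_z\in\mathcal H$ be its average. Let $D_z$ be the projection on $\mathcal H$ that removes the queries addressed to open doors. It is affine in $z$. By (4.2) and the same norm estimate,

$$D_z\Lambda_0O=D_z\Lambda_0+o(1).\tag{4.4}$$

We make three observations.

First, $D_z\theta(z)=o(1)$ when $z$ is admissible. In this case the final states for different $s$ are orthogonal, so the projection of the final vector by $\Lambda_{T-1}$ has squared norm $1/|\Sigma_z|$. On the other hand, by (4.3) the last $T-1$ queries carry $\Lambda_0O\Theta_z$ into the range of $\Lambda_{T-1}$, up to $o(1)$. Inner products are preserved, so

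$$\|\Lambda_0O\Theta_z\|^2=\langle\Lambda_0O\Theta_z\,|\,O\Theta_z\rangle=o(1).$$

Now apply (4.4).

Second, $\|D_0\theta(0)\|=1-o(1)$. Here $D_0=I$, so (4.4) says that no query changes the average state by more than $o(1)$. Initially that average is a unit vector.

Third, $\theta(z)$ is within $o(1)$ of a polynomial of degree at most $2T-1$, on all of $\{0,1\}^m$. In the product defining $\theta(z)$, insert $\Lambda_{T-1}$ after query $t$, successively for $t=1,\dots,2T-1$. Each insertion changes the result by $o(1)$. For $t<T$ this follows from (4.3). For $t\ge T$ it follows from the adjoint of (4.3), since at most $T-1$ queries remain before $\Lambda_0$ is applied.

By (4.1), $\Lambda_{T-1}O\Lambda_{T-1}$ is within $o(1)$ of the operator obtained from (4.2) by replacing $(-1)^{u\cdot s_T}$ with $\delta_{u,0}$. That operator acts on $\mathcal H\otimes L^2(\Sigma^{T-1})$, a space independent of $z$, and it is affine in $z$. This gives the polynomial.

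Multiplying by $D_z$, we obtain a polynomial of degree at most $2T$ that is $o(1)$ at every admissible string and has norm $1-o(1)$ at $0$. For large $b$ this contradicts Lemma 2.3. ∎

**REMARK.** Storing a description at a hard-to-reach address is the "cheat sheet" device of [13]. Keeping track of the oracle variables on which a state depends is in the spirit of Zhandry's compressed oracles [14].

## 5. Beyond identification

Once several concepts may share an answer, no constant factor suffices. The standard polynomial argument [4] shows what must be paid.

**PROPOSITION 5.1.** *For every $n\ge1$ there is an $F$ with pieces of size at most $2^n$, $Q(F)=1$, and $Q_E(F)>n/6$.*

*Proof.* Let $|X|=n$. One piece contains only the zero concept, and the other contains all concepts with at most $n/3$ zeros. One random query distinguishes them with error at most $1/3$. For an exact $q$-query algorithm, the probability of naming the first piece is a polynomial of degree at most $2q$. It vanishes on the second piece and equals 1 at zero. Lemma 2.3 gives $2q>n/3$. ∎

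For the upper bound it will be enough to get certain averages exactly right.

**DEFINITION.** Let $\mathcal M_q$ be the set of functions on $\mathbb Z_2^X$ that are the expected output of a $q$-query algorithm with outputs in $[-1,1]$.

This set is convex and symmetric about 0. It is also compact: there are finitely many oracles, so the dimension of the workspace can be bounded in terms of $|X|$ and $q$, and the expected output is the expectation of a Hermitian contraction.

**PROPOSITION 5.2.** *Suppose that for every $f:Y\to\{\pm1\}$, the function $\frac12f\circ F$ is the restriction to $\mathcal C$ of a member of $\mathcal M_q$. Then $Q_E(F)\le6q$.*

*Proof.* Embed $Y$ in $\mathbb Z_2^d$. For each $u\in\mathbb Z_2^d$ take an algorithm $A_{u,c}$ with mean $\frac12(-1)^{u\cdot F(c)}$. By randomized rounding we may assume that its output is measured by an observable $Z_u$ with eigenvalues $\pm1$. With $H$ the Hadamard gate, the unitary

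$$V_c=(H^{\otimes d}\otimes I)\Bigl(\sum_u|u\rangle\langle u|\otimes A_{u,c}^\dagger Z_uA_{u,c}\Bigr)(H^{\otimes d}\otimes I)$$

uses $2q$ queries. The component of $V_c|0,0\rangle$ whose second register is $|0\rangle$ equals $\frac12|F(c),0\rangle$. Since $\frac12=\sin\frac\pi6$, one round of amplitude amplification [3] produces $|F(c),0\rangle$ exactly. In all we use $V_c$ twice and $V_c^\dagger$ once. ∎

Lemma 2.2 does not provide such averages. The errors of a student for $F$ can vary within a piece, and telling the members of a piece apart can take $\Omega(\sqrt k)$ queries. Some use must also be made of the fact that concepts are Boolean. For example, take the oracles $\mathrm{diag}(1,e^{i\theta})$, with $k$ angles near $0$ in one piece and the angle $\pi$ in the other. One query gives small error, while counting the zeros of a trigonometric polynomial shows that certainty takes $\Omega(k)$.

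## 6. Decision trees on small classes

Throughout this section $S$ is a nonempty set of concepts and $L$ is an integer with $2|S|\le2^L$. We first show that a shallow classical decision tree sorts $S$ into groups on which a given quantum algorithm behaves almost identically. The argument is that of Servedio and Gortler [11] and Aaronson and Ben-David [15], applied to pairs.

**PROPOSITION 6.1.** *Let $P_c$ be the output distribution of an algorithm making $T\ge1$ queries, and let $0<\delta\le1$. There is a decision tree of depth at most $128T^2L/\delta^2$ such that $\|P_c-P_{c'}\|_1\le\delta$ whenever $c,c'\in S$ reach the same leaf.*

*Proof.* Call a pair *far* if its distributions are more than $\delta$ apart. Consider the far pairs that reach the current node. If there are any, let $w$ be the pointwise majority of their members, counted with multiplicity. Let $\nu$ be the algorithm's query distribution on oracle $w$, averaged over its $T$ queries. The hybrid argument [16] gives

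$$\|P_c-P_w\|_1\le4T\sqrt{\nu\{x:c(x)\ne w(x)\}}.$$

So each far pair has a member that differs from $w$ on a set of measure at least $\eta=(\delta/8T)^2$. There is therefore a point $x$ at which at least a fraction $\eta$ of the far pairs have a member differing from $w$. Query $x$.

If the response is $w(x)$, those pairs are eliminated. Otherwise at least half of the far pairs are eliminated, because $w$ is the majority. There are fewer than $|S|^2$ pairs, so none remain after $\lceil2\eta^{-1}\ln|S|\rceil\le2L/\eta$ queries. ∎

Next we trade the depth of a tree against the size of its outputs.

**DEFINITION.** Let $\mathcal D_n\subset\mathbb R^S$ be the convex hull of the functions computed on $S$ by decision trees of depth at most $n$ with leaf values in $[-1,1]$.

This is a symmetric polytope. It is all of $[-1,1]^S$ when $n\ge|S|$.

**PROPOSITION 6.2.** *If $n\ge100L$ and $r=L/\log_2(n/10L)$, then*

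$$\mathcal D_n\subseteq2\cdot3^r\,\mathcal D_{0.9n}.$$

*Proof.* Take a tree of depth at most $n$, and prune it so that every internal node splits the members of $S$ reaching it. Call the child receiving fewer of them *light* and the other *heavy*, breaking ties arbitrarily. Call a node *lopsided* if its light child receives a fraction less than $\rho=10L/n$.

At any other node the number of surviving concepts is multiplied by at most $1-\rho$. Thus each path has at most $L/\rho=n/10$ internal nodes that are not lopsided. Similarly, each path goes to the light child of a lopsided node at most $r$ times.

Now walk down the tree carrying a weight, initially 1. At a node that is not lopsided, query and proceed as usual. At a lopsided node do the following.

* With probability $1/3$, go to the heavy child without querying.
* Otherwise query. If the response points to the heavy child, go there.
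* If it points to the light child, toss a fair coin. On heads go to the light child and multiply the weight by 3. On tails go to the heavy child and multiply the weight by $-1$.

At a leaf, output its value times the weight. At each step the expected weight passed to the correct child is the incoming weight, and that passed to the other child is zero. So the expected output is the value of the original tree.

For fixed random choices the walk is a decision tree of depth at most $n$, with outputs bounded by $3^r$. Make these choices in advance, one for each level of the tree. By Hoeffding's inequality, except with probability $e^{-n/30}$ at most $0.8n$ levels are chosen for querying. In that case the walk makes at most $0.9n$ queries on every input. Since $3^re^{-n/30}\le1/2$, we have shown that

$$\mathcal D_n\subseteq3^r\mathcal D_{0.9n}+\tfrac12\mathcal D_n .$$

Iterating this inclusion proves the proposition. ∎

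**REMARK.** Undoing erasures with signed weights is familiar from population recovery [17]. What matters here is that $r$ decreases as $n/L$ grows. This produces the factor $(\log R)^{O(L)}$ below, and a bound of $R^{O(L)}$ would not suffice for §7.

Fix an integer $N\ge100L$. By Theorem 2.1 there is a $q=O(\sqrt{NL})$ such that every class of at most $2^L$ concepts on at most $N$ points can be learned with $q$ queries and error $1/4$.

**DEFINITION.** A *probe* is a member of $\mathcal M_q$ that depends on at most $N$ of the values $c(x)$. Let $\mathcal B$ be the convex hull of the probes.

The set $\mathcal B\subseteq\mathcal M_q$ is compact and symmetric, and contains the constants $\pm1$. Its members are functions on all of $\mathbb Z_2^X$, and it does not depend on $S$.

**PROPOSITION 6.3.** *There is an absolute constant $K$ such that, for $R\ge4$, every member of $\mathcal D_{RN}$ is the restriction to $S$ of a member of $(\log_2R)^{KL}\mathcal B$.*

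*Proof.* Put $n_i=(10/9)^iN$ and $I=\lceil7\log_2R\rceil$. Then $n_I\ge RN$ and $\log_2(n_i/10L)\ge i/7$. By Proposition 6.2, passing from $\mathcal D_{n_i}$ to $\mathcal D_{n_{i-1}}$ costs a factor of at most $2\cdot3^{7L/i}$. It costs nothing if $n_{i-1}\ge|S|$, so at most $7L$ steps contribute. Hence

$$\mathcal D_{RN}\subseteq2^{7L}\,3^{7L(1+\ln I)}\,\mathcal D_N .$$

On $S$, a tree of depth $N$ is a sum of at most $|S|$ functions, one for each leaf reached. Each is bounded by 1 and depends only on a set $X'$ of at most $N$ points. Let $g$ be one of them.

Run a $q$-query student for the class $\{c|_{X'}:c\in S\}$, querying only in $X'$. On answer $h$, output $\frac12(P^{-1}g)(h)$, with $P$ as in Lemma 2.2. This output lies in $[-1,1]$, and its mean is a probe that equals $g/2$ on $S$. Thus $\mathcal D_N\subseteq2^L\mathcal B|_S$, and the proposition follows. ∎

## 7. Learning partitions with certainty

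**THEOREM 7.1.** *For every finite concept class $\mathcal C$ and every $F:\mathcal C\to Y$ whose pieces have at most $k$ members,*

$$Q_E(F)=O\bigl(Q(F)\log2k\bigr).$$

*The implied constant is absolute.*

We may assume that $F$ is onto and not constant. Let $L=2^J$ be the least power of 2 with $2k\le2^L$, so that $L=O(\log2k)$. Let $\lambda\ge10$ be an absolute constant, to be chosen below, and put

$$\delta_j=2^{-\lambda4^j},\qquad m_j=L/2^j .$$

Take a student for $F$ with error at most $\delta_0/2$ that makes $T=O(Q(F))$ queries. Let $P_c\in\mathbb R^Y$ be its output distribution. Set $N=100T^2L$ in the definition of a probe, so that $q=O(TL)$. Let $\mathcal V$ be the span of $\mathcal B$, normed so that $\mathcal B$ is its unit ball.

**DEFINITION.** A *rule* is a map $\varphi:Y^L\to\mathcal V$. Its norm is $\max_{\mathbf y}\|\varphi(\mathbf y)\|$. Its *value* at a concept $c$ is

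$$\mathbb E_{\mathbf y\sim P_c^{\otimes L}}\bigl[\varphi(\mathbf y)(c)\bigr].$$

Let $\mathcal G$ be the set of functions $g:\mathcal C\to\mathbb R$ that agree on each piece $F^{-1}(y)$ with the value of some rule $\varphi_y$ of norm at most 1.

For $g\in\mathcal G$ there is a natural, but biased, estimate:

> **Guess and Probe**
>
> **1.** Run the student $2L$ times, and let $\hat y$ be the most frequent answer, with ties broken in a fixed way.
>
> **2.** Run it $L$ more times, obtaining $\mathbf y\in Y^L$.
>
> **3.** Run a $q$-query algorithm with outputs in $[-1,1]$ and mean $\varphi_{\hat y}(\mathbf y)$, and return its output.

Its mean belongs to $\mathcal M_{3LT+q}$. We will show that its bias is a function of the same kind as $g$ and at most half the size. The bias can then be estimated in its turn, without any increase in the number of queries.

For this we need norms on polynomial maps $p:\mathbb R^Y\to\mathcal V$. Write the Taylor expansion at $Z$ as

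$$p(Z+\Delta)=\sum_ip_{Z,i}(\Delta,\dots,\Delta),$$

with $p_{Z,i}$ symmetric and $i$-linear. Give $\mathbb R^Y$ the $\ell^1$ norm and $p_{Z,i}$ the corresponding multilinear norm, and put

$$\|p\|_{Z,t}=\sum_i\|p_{Z,i}\|\,t^i .$$

The binomial theorem gives

$$\|p\|_{Z',t}\le\|p\|_{Z,\,t+\|Z'-Z\|_1}.\tag{7.1}$$

Let $\mathbf e_y$ denote the point mass at $y$. If $Z$ is a probability vector and $\deg p\le L$, then

$$\varphi(y_1,\dots,y_L)=\sum_ip_{Z,i}(\mathbf e_{y_1}-Z,\dots,\mathbf e_{y_i}-Z)\tag{7.2}$$

is a rule with value $p(P_c)(c)$ and norm at most $\|p\|_{Z,2}$.

**PROPOSITION 7.2.** *If $\lambda$ is a large enough absolute constant, $g\in\mathcal G$, and $e$ is the mean of Guess and Probe restricted to $\mathcal C$, then $2(g-e)\in\mathcal G$.*

*Proof.* Fix a piece $S=F^{-1}(y)$. We must find a rule of norm at most $1/2$ whose value on $S$ is $g-e$.

Regard $\varphi_y(\mathbf y)-\varphi_{\hat y}(\mathbf y)$ as a function $\Phi:Y^{3L}\to\mathcal V$ of all the answers. Its values have norm at most 2. It vanishes if fewer than $L$ answers differ from $y$, since then $\hat y=y$. Define

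$$r_S(P)=\sum_{y_1,\dots,y_{3L}}P(y_1)\cdots P(y_{3L})\,\Phi(y_1,\dots,y_{3L}).$$

Then $g(c)-e(c)=r_S(P_c)(c)$ for $c\in S$. The expansion of $r_S$ at $\mathbf e_y$ has no terms of degree less than $L$, and

$$\|r_S\|_{\mathbf e_y,1}\le2\sum_i\binom{3L}{i}\le16^L .$$

We will re-expand this polynomial on finer and finer cells, to lower and lower degree.

*The cells.* The only cell at level 0 is $S$, with center $Z_S=\mathbf e_y$. For $1\le j\le J$, obtain the cells at level $j$ by applying Proposition 6.1, with $\delta=\delta_j$, to each cell at level $j-1$. The cells at level $J+1$ are the single concepts. We keep only nonempty cells, so each level has at most $k$.

For each cell $\tau$ at a positive level, choose a member $c$ and take $Z_\tau=P_c$ as its center. If $\sigma$ is at level $j$ and $\tau$ is a child of $\sigma$, then

$$\|Z_\tau-Z_\sigma\|_1\le\delta_j.\tag{7.3}$$

For $j=0$ this is the bound on the student's error.

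A cell $\tau$ at level $1\le j\le J$ is cut out of $S$ by fixing at most $256T^2L/\delta_j^2$ values $c(x)$. Its indicator times any probe therefore lies in $\mathcal D_{RN}$, where $R=4/\delta_j^2$. This is also true at level $J+1$, because there $R\ge k$. We have $\log_2R\le\lambda4^{j+1}$. So for any cell $\tau$ at level $j\ge1$ and any $v\in\mathcal V$, Proposition 6.3 gives an element $v^\tau\in\mathcal V$ with

$$v^\tau=\mathbf 1_\tau\,v\ \text{ on }S,\qquad\|v^\tau\|\le(\lambda4^{j+1})^{KL}\|v\|.\tag{7.4}$$

*The expansions.* Suppose $r_\sigma$ has been defined for a cell $\sigma$ at level $j\le J$. For each child $\tau$, let $p_\tau$ consist of the terms of degree less than $m_{j+1}$ in the expansion of $r_\sigma$ at $Z_\tau$. Put $r_\tau=r_\sigma-p_\tau$.

At the last level $m_{J+1}=1/2$, so we remove the constant term, and $r_{\{c\}}(P_c)=0$. Telescoping gives

$$g(c)-e(c)=\sum_\tau\mathbf 1_\tau(c)\,p_\tau(P_c)(c)\qquad(c\in S),\tag{7.5}$$

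where the sum is over all cells at positive levels.

To bound $p_\tau$, let $t_0=1$ and $t_{j+1}=t_j-\delta_j$, so that every $t_j\ge1/2$. Deleting Taylor terms at $Z$ does not increase $\|\cdot\|_{Z,t}$. Induction using (7.1) and (7.3) therefore gives $\|r_\sigma\|_{Z_\sigma,t_j}\le16^L$ at level $j$. Since $r_\sigma$ has no terms of degree less than $m_j$ at $Z_\sigma$,

$$\|p_\tau\|_{Z_\tau,\delta_j}\le\|r_\sigma\|_{Z_\sigma,2\delta_j}\le(4\delta_j)^{m_j}16^L .$$

The degree of $p_\tau$ is less than $m_j/2$. Using also $\lambda\ge10$, we obtain

$$\|p_\tau\|_{Z_\tau,2}\le(2/\delta_j)^{m_j/2}(4\delta_j)^{m_j}16^L=(32\delta_j)^{m_j/2}16^L\le\bigl(16\cdot2^{-\lambda2^j/4}\bigr)^L.\tag{7.6}$$

*The new rule.* Let $\psi_\tau$ be the rule (7.2) for $p_\tau$ at $Z_\tau$. Using (7.4), define

$$\varphi'(\mathbf y)=\sum_\tau\bigl(\psi_\tau(\mathbf y)\bigr)^\tau .$$

By (7.5), the value of $\varphi'$ on $S$ is $g-e$. There are at most $2^L$ cells at level $j+1$, so (7.4) and (7.6) bound its norm by

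$$\sum_{j=0}^{J}\Bigl[\,32\,(\lambda4^{j+2})^K\,2^{-\lambda2^j/4}\Bigr]^L .$$

The constant $K$ does not depend on $\lambda$. Choose $\lambda$ so large that the bracketed quantities, summed over all $j\ge0$, total at most $1/2$. Then $\varphi'$ has norm at most $1/2$ for every $L\ge1$. ∎

*Proof of Theorem 7.1.* Let $f:Y\to\{\pm1\}$. The function $g_0=f\circ F$ lies in $\mathcal G$, using constant rules. Given $g_i\in\mathcal G$, let $e_i$ be the mean of Guess and Probe for $g_i$, and put $g_{i+1}=2(g_i-e_i)$ on $\mathcal C$. Proposition 7.2 shows that $g_{i+1}\in\mathcal G$.

Members of $\mathcal G$ are bounded by 1, so

$$\tfrac12f\circ F=\sum_{i\ge0}2^{-i-1}e_i\qquad\text{on }\mathcal C .$$

The coefficients sum to 1, and every $e_i$ lies in the compact convex set $\mathcal M_{3LT+q}$. Hence the sum lies there too. Proposition 5.2 now gives

$$Q_E(F)\le6(3LT+q)=O(TL)=O\bigl(Q(F)\log2k\bigr).\qquad∎$$

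## 8. Conclusion

For any function of a Boolean oracle, the factor separating exact from bounded-error quantum query complexity is at most logarithmic in the largest number of inputs that share an answer. Proposition 5.1 shows that the logarithm can occur. For identification with error at most $1/4$, the largest possible factor is exactly 3. Classical students have no such guarantee: Arunachalam, Gilani and Mande describe classes with randomized complexity $O(n^2)$ and deterministic complexity $\Omega(n^4)$ [18].

Exact quantum algorithms have previously been obtained by exploiting particular structure. Besides [9], examples include Brassard and Høyer's algorithm for Simon's problem [19] and Belovs's algorithms for symmetric juntas [20]. Recent work on composed functions also cancels the errors of bounded-error subroutines [21,22]; in [22] the correction reads an entire block of the input. The correction in §7 cannot afford to determine the input, and uses the size of the piece instead.

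We have said nothing about gate complexity. Both constructions invert matrices indexed by concepts, and the first uses a fixed point. We also leave two questions about queries open.

**PROBLEM 1.** What is the least $\kappa$ for which $Q_E(\mathcal C)\le\kappa\,Q_{1/3}(\mathcal C)+O(1)$ holds for all concept classes?

Theorems 3.3 and 4.1 place it between 3 and 4. The rotations in §3 do not settle the question, because any two Boolean concepts can be distinguished with one query.

**PROBLEM 2.** What is the largest value of $Q_E(F)/Q(F)$ when both $k$ and $Q(F)$ are prescribed?

It can be much smaller than $\log k$. Finding the piece and then learning within it gives $Q_E(F)=O(Q(F)+\sqrt k)$, by Theorems 2.1 and 3.3. So the ratio is bounded whenever $k\le Q(F)^2$.
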